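# Optimal dependence on the edge ratio for exact minimum spanning trees from a distance oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkin's thesis states a near-linear time bound for the exact minimum spanning tree (MST) of $n$ points, parametrized by the ratio $\rho$ of the longest to the shortest MST edge. In an $m$-dimensional normed space the bound contains the factor $\rho^m$. We determine how far this factor can be reduced by algorithms that see only distances and are correct on all finite metric spaces.

For points in $\ell_p^m$ with fixed $p$ and $m\ge2$, every such algorithm, even a randomized one, needs $\Omega(n\min\{n,\rho^\gamma\})$ distance evaluations in the worst case. Here $\gamma=(m-1)/2$ for $1<p\le2$, $\gamma=(m-1)(1-1/p)$ for $2<p<\infty$, and $\gamma=m-1$ for $p=1,\infty$. One deterministic algorithm, which knows neither $p$ nor $m$, matches all these bounds up to an additive $O(n\log n)$.

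For every fixed strictly convex norm and all $n\ge C\rho^m$, the same algorithm is optimal up to that additive term and a factor $O(\log^2 2\rho)$. In general metric spaces, the exponent of $\rho$ stated in the thesis cannot be lowered. All bounds also hold for computing the mergegram.

## 1. The metric MST problem and overview of results

A minimum spanning tree of a finite metric space $(R,d)$ is a tree on the vertex set $R$ of least total length. Its edge lengths do not depend on the choice of the tree. We always assume $|R|\ge2$.

**Definition 1.1** (edge ratio and expansion constants). Let $d_{\min}$ and $d_{\max}$ be the shortest and longest MST edge lengths. The *edge ratio* is $\rho(R)=d_{\max}/d_{\min}$. The *aspect ratio* $\Delta=\operatorname{diam}(R)/d_{\min}$ is at most $|R|\rho(R)$.

The *expansion constant* $c(R)$ is the least $c\ge2$ such that $|\bar B(x,2t)\cap R|\le c\,|\bar B(x,t)\cap R|$ for all $x\in R$ and $t\ge0$. The *minimized expansion constant* is
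$$c_*(R)=\lim_{\xi\to0^+}\ \inf_{A\supseteq R}\ \sup_{x\in A,\ t>\xi}\frac{|\bar B(x,2t)\cap A|}{|\bar B(x,t)\cap A|},$$
where $A$ runs over locally finite subsets of the ambient space. It is denoted $c_m$ in [8, 9].

**Definition 1.2** (metric algorithm). A *metric algorithm* receives labels of points and a unit-cost distance oracle. On every finite metric space it must return an MST with its edge lengths, with probability at least $2/3$. Time is measured in the real RAM.

For a metric space $X$, let $Q_X(n,\rho)$ be the infimum, over metric algorithms, of the worst expected number of distance evaluations on sets $R\subset X$ with $|R|\le n$ and $\rho(R)\le\rho$.

**Problem 1.3.** Find the order of $Q_X(n,\rho)$ for a normed space $X$, and a metric algorithm whose running time attains it.

**Cover tree algorithms.** March, Ram and Gray [14] claimed a near-linear time for an MST algorithm based on cover trees [4]. Elkin [8, Chapter 4] found gaps in their proof. For a new metric algorithm he stated the bound
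$$O\big(c_*(R)^{4+\lceil\log_2(17+8\rho)\rceil}\cdot\log\Delta\cdot n\log n\cdot\alpha(n)\big),$$
where $\alpha$ is the inverse Ackermann function. His estimate $c_*(R)\le2^m$ for $m$-dimensional normed spaces [8, Section 3.3] turns the first factor into $O(\rho^m)$. He proposed removing $\rho$ altogether, aiming for time $O(c(R)^{O(1)}n\log n)$ [8, Section 4.5].

We do not rely on the displayed bound, since its proof counts candidates near one point while the algorithm keeps candidates near a whole cluster. Theorem 1.6 recovers the same dependence on $\rho$ independently.

**Past lower bounds.** Andoni, Nikolov, Onak and Yaroslavtsev [2, Theorem 7.4] proved that an exact MST needs $\Omega(n^2)$ evaluations in constant doubling dimension. Höckendorff, Hommelsheim, Sohler and Yue [12] found the tight time $\Theta(n\log n+\min\{n^2,n\varepsilon^{-1}\log\varepsilon^{-1}\})$ for a $(1+\varepsilon)$-approximate MST in doubling metrics. Both works hide a short edge between abstractly defined clusters. We use the same adversary idea, but our hard sets must lie in a prescribed normed space, whose geometry limits how many pairs can hide an edge.

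**Algorithms with coordinates.** Euclidean MSTs can be found in near-linear time in the plane [15] and, according to a recent preprint, in three dimensions [16]. See [1, 6] for higher dimensions. These algorithms are not metric algorithms, so our lower bounds do not apply to them.

**New results.** In statements about a normed space $X$, hidden constants depend only on $X$. Put
$$\gamma(m,p)=\begin{cases}(m-1)\big(1-1/\max\{p,2\}\big),&1<p<\infty,\\ m-1,&p=1,\infty.\end{cases}$$

**Theorem 1.4** (optimal exponent in $\ell_p^m$). *Fix $m\ge2$ and $1\le p\le\infty$. Let $X=\ell_p^m$ and $\gamma=\gamma(m,p)$. For all $n\ge2$ and $\rho\ge1$,*
$$Q_X(n,\rho)=\Omega\big(n\min\{n,\rho^\gamma\}\big),$$
*already for sets with $c(R)=O(1)$. The deterministic metric Algorithm 4.3 takes time $O(n\log n+n\min\{n,\rho^\gamma\})$ on every $n$-point set $R\subset X$ with $\rho(R)\le\rho$.*

The two bounds match whenever $\rho^\gamma\ge\log n$.

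**Theorem 1.5** (other norms). *Fix a normed space $X$ of dimension $m\ge2$.*

*(a) The lower bound of Theorem 1.4 holds in $X$ with $\gamma=(m-1)/2$, and the upper bound holds with $\gamma=m-1$.*

*(b) If $X$ is strictly convex, there is a constant $C$ with the following property. For $n\ge C\rho^m$, Algorithm 4.3 takes time $O(n\log n+Q_X(n,\rho)\log^2 2\rho)$ on every $n$-point set $R\subset X$ with $\rho(R)\le\rho$.*

**Theorem 1.6** (general metric spaces).

*(a) If $c\ge2$, $c_*(R)\le c$, $|R|=n$ and $\rho(R)\le\rho$, then Algorithm 4.3 takes time $c^{O(1)}n(\log n+\rho^{\log_2c})$.*

*(b) Let $c\ge3$ and $h\ge1$ be integers, let $\rho=2^h$, and let $n$ be a positive multiple of $c^h$. There is an $n$-point space with $c_*(R)\le c(R)\le c$ and $\rho(R)\le\rho$ on which every metric algorithm makes at least $n\rho^{\log_2c}/9$ expected evaluations.*

| Inputs | Stated in [8] | New lower bound | New upper bound |
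|---|---|---|---|
| $c_*(R)\le c$, integer $c\ge3$ | $\log_2c$ | $\log_2c$ | $\log_2c$ |
| $\ell_p^m$, $1<p\le2$ | $m$ | $(m-1)/2$ | $(m-1)/2$ |
| $\ell_p^m$, $2<p<\infty$ | $m$ | $(m-1)(1-1/p)$ | $(m-1)(1-1/p)$ |
| $\ell_1^m$, $\ell_\infty^m$ | $m$ | $m-1$ | $m-1$ |
| any norm on $\mathbb R^m$ | $m$ | $(m-1)/2$ | $m-1$ |

*Table 1. Exponents of the edge ratio $\rho$ for metric algorithms.*

The mergegram of the single-linkage dendrogram determines the MST edge lengths, and it can be computed from an MST in time $O(n\log n)$ [8, Sections 5.4 and 5.5]. Our lower bounds use only the total MST length. Hence all three theorems also hold for computing the mergegram.

Section 2 constructs the hard examples. Section 3 proves the main geometric estimate, which Section 4 turns into matching running times. Section 5 treats strictly convex norms.

## 2. Hard examples for all metric algorithms

This section proves the lower bounds in Theorems 1.4, 1.5(a) and 1.6(b). Each comes from counting pairs whose distances an algorithm cannot safely skip.

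**Definition 2.1** (critical pair). A pair $\{a,b\}\subset R$ is *critical* if there are $s>0$ and $U\subset R$ such that $a\in U$, $b\notin U$, $d(U,R\setminus U)>s$, and
$$|d(x,a)-d(x,b)|\le s\quad\text{for all }x\in R\setminus\{a,b\}.\tag{2.1}$$
Here and below, the distance between two sets is the least distance between their points.

**Lemma 2.2** (cost of critical pairs). *If $R$ has $N$ critical pairs, then every metric algorithm makes at least $\max\{N/3,|R|/6\}$ expected evaluations on $R$. This remains true if it outputs only the total MST length.*

*Proof.* For a critical pair, decrease $d(a,b)$ to $s$ and keep all other distances. By (2.1) the result is a metric. The path from $a$ to $b$ in the old MST has an edge leaving $U$. Exchanging this edge for $\{a,b\}$ gives a shorter tree, so the two metrics have different MST lengths.

Run the algorithm on both metrics with the same random choices. If it does not evaluate $\{a,b\}$ on $R$, the runs coincide and at least one fails. This has probability at most $2/3$. So each critical pair is evaluated with probability at least $1/3$.

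Similarly, replacing all distances from one point by a sufficiently large number gives a metric with a longer MST. So each point takes part in some evaluation with probability at least $1/3$. Each evaluation involves two points, which gives the bound $|R|/6$. ∎

**Proof of Theorem 1.6(b).** A *block* is the set $\{1,\dots,c\}^h$ with the ultrametric $d(x,y)=2^{j-1}$, where $j$ is the last position at which $x$ and $y$ differ. Take $n/c^h$ numbered blocks. Put points of blocks $i\ne i'$ at distance $2^h|i-i'|$. This is a metric with $\rho(R)\le2^h$.

Doubling a radius $t<2^{h-1}$ multiplies the size of a ball by at most $c$. For $t\ge2^{h-1}$, a ball consists of the blocks within $k=\lfloor t/2^h\rfloor$ positions of its center. The doubled ball reaches at most $2k+1$ positions, so it is at most three times as large. Thus $c(R)\le c$.

Let $a,b$ lie in one block and differ in position $h$. Take $s=2^{h-1}-\frac12$, and let $U$ consist of the points of that block that agree with $a$ in position $h$. Then $d(U,R\setminus U)=2^{h-1}$. The left side of (2.1) is at most $2^{h-1}-1$ inside the block and is zero outside it.

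So there are at least $n(c^h-c^{h-1})/2\ge nc^h/3$ critical pairs. Since $c^h=\rho^{\log_2c}$, Lemma 2.2 finishes the proof. ∎

In a normed space, we obtain critical pairs from a flat part of the unit sphere.

**Lemma 2.3** (two grids). *Let $X$ be a normed space of dimension $m\ge2$. Let $u$ be a unit vector and $H$ a linear hyperplane with $\|u+w\|\ge1$ for all $w\in H$. Suppose that $\rho\ge1$ and $\omega>0$ satisfy*
$$\|\rho u+w\|\le\rho+\tfrac12\quad\text{for all }w\in H\text{ with }\|w\|\le\omega.\tag{2.2}$$
*Then for every $n\ge2$ there is $R\subset X$ with $|R|\le n$, $\rho(R)\le\rho$ and $c(R)\le2(4m)^{m-1}$ on which every metric algorithm makes $\Omega(n\min\{n,1+\omega^{m-1}\})$ expected evaluations.*

*Proof.* Choose an Auerbach basis $e_1,\dots,e_{m-1}$ of $H$, so that $\max|x_i|\le\|\sum x_ie_i\|\le\sum|x_i|$. Put
$$k=\lfloor(n/2)^{1/(m-1)}\rfloor,\qquad U=\Big\{\sum x_ie_i: x_i\in\{1,\dots,k\}\Big\},\qquad R=U\cup(U+\rho u).$$
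All distances in $R$ are at least 1. Each grid is connected by unit edges, and the grids are at distance $\rho$. Hence $\rho(R)\le\rho$. Also $2^{1-m}n\le|R|\le n$.

A ball of radius $t$ centered in $R$ contains at least $\min\{k,\lfloor t/(m-1)\rfloor+1\}^{m-1}$ points of its own grid. The doubled ball contains at most $\min\{k,4t+1\}^{m-1}$ points of each grid. This gives the bound on $c(R)$.

If $\omega<1$, the bound $|R|/6$ of Lemma 2.2 suffices. Let $\omega\ge1$, and consider pairs $a\in U$, $b\in U+\rho u$ whose difference $z=b-a$ satisfies $\|z-\rho u\|\le\omega-1$. By the lower bound on ball sizes, there are $\Omega(n\min\{n,\omega^{m-1}\})$ such pairs. We show that each is critical with $s=\rho-\frac12$.

Every other point of $R$ has the form $a+y$ or $b-y$, where $y\in H$ and $\|y\|\ge1$. Its distances to $a$ and $b$ are $\|y\|$ and $\|z-y\|$ in some order. For $e=y/\|y\|$, condition (2.2) gives $\|z\pm e\|\le\rho+\frac12$. Therefore
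$$\|z-y\|\le\|z-e\|+\|y\|-1\le\|y\|+s,$$
$$\|y\|=\|y+e\|-1\le\|y-z\|+\|z+e\|-1\le\|z-y\|+s.$$
This proves (2.1), and Lemma 2.2 applies. ∎

**Proof of the lower bounds in Theorems 1.4 and 1.5(a).** We apply Lemma 2.3 in three ways.

*Any norm.* Scale a Euclidean norm $|\cdot|$ so that $\|x\|\le|x|$ for all $x$, with $\|u\|=|u|=1$ for some $u$. A norming functional of $u$ is then bounded by $|\cdot|$ and equals 1 at $u$, so it is $\langle u,\cdot\rangle$. Hence $\|u+w\|\ge1$ on $H=u^\perp$. For $w\in H$ with $|w|^2\le\rho$ we have $\|\rho u+w\|\le\sqrt{\rho^2+\rho}\le\rho+\frac12$. So we can take $\omega=\Omega(\sqrt\rho)$. This also covers $1<p\le2$.

*The case $2<p<\infty$.* Let $u$ be a coordinate vector and $H$ the span of the others. Then $\|\rho u+w\|\le\rho+\|w\|^p/(p\rho^{p-1})$, so we can take $\omega=\rho^{1-1/p}$.

*The cases $p=1,\infty$.* Let $u$ be the center of a facet of the unit ball, and let $H$ be parallel to that facet. Then $\|u+w\|=1$ for small $w\in H$, so we can take $\omega=\Omega(\rho)$. ∎

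**Example 2.4** (two rows in the Euclidean plane). Let $R=\{1,\dots,k\}\times\{0,k^2\}$ with $k\ge2$, so $n=2k$. Condition (2.2) holds for $\rho=k^2$ and $\omega=k$. Hence all $k^2$ pairs between the rows are critical, and $n^2/12$ expected evaluations are necessary.

Here $c(R)\le3$. Indeed, doubling a ball inside one row at most triples its size. If the doubled ball reaches the other row, then the original ball already contains its own row. The same argument applies to the metrics with one decreased distance in Lemma 2.2. So the time $O(c(R)^{O(1)}n\log n)$ is unattainable by metric algorithms even on planar Euclidean inputs.

## 3. Counting nearly closest pairs

This section shows that no configuration in $\ell_p^m$ is essentially worse than two grids. Its main result is Theorem 3.5.

**Definition 3.1** (nearly closest pairs). A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. Let $A,B$ be finite nonempty $\delta$-separated subsets of a metric space $X$. A pair $(a,b)\in A\times B$ is *nearly closest* if $d(a,b)\le d(A,B)+8\delta$. Let $N(A,B)$ be the number of these pairs. For $t\ge1$, put
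$$D_X(t)=\sup\frac{N(A,B)}{|A|+|B|},$$
where the supremum is over all $\delta>0$ and all such $A,B$ with $\delta\le d(A,B)\le t\delta$. In a normed space we always rescale to $\delta=1$.

We use the packing lemma of Elkin and Kurlin [9, Lemmas 1.5 and 2.2]. If the points of $S\subseteq R$ are more than $\delta$ apart and $t>\delta$, then a closed ball of radius $t$ contains at most $c_*(R)^{\lceil\log_2(4t/\delta+1)\rceil}$ points of $S$. Also $c_*(R)\le c(R)$.

**Lemma 3.2** (packing bounds). *If $c\ge2$ and $c_*(R)\le c$, then $D_R(t)\le c^8t^{\log_2c}$. In every $m$-dimensional normed space, $D_X(t)=O(t^{m-1})$.*

*Proof.* Fix $a\in A$. Its partners in $B$ lie in $\bar B(a,(t+8)\delta)$ and are more than $\delta/2$ apart. The packing lemma gives the first claim.

In a normed space, put $r=d(A,B)$. The open balls of radius $\frac12$ around the partners are disjoint and lie in the shell $r-\frac12\le\|x-a\|\le r+9$. Comparing volumes gives the second claim. ∎

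A single point can have on the order of $r^{m-1}$ partners, so any improvement must come from averaging over points. Korsky [13] obtained the sharp exponent $(m-1)/2$ for the analogous question of Steinerberger on nearly *farthest* pairs in Euclidean space.

An endpoint of a farthest pair lies on the convex hull. An endpoint of a closest pair is only locally close to being extreme, at a scale that in $\ell_p^m$ depends on the direction of the pair. We therefore first estimate caps of one convex hull and then localize.

The next proof uses two known devices. One is Plancherel's identity for half-spaces, as in discrepancy theory [3]. The other is changing a test function where it is never evaluated, as in [7].

**Lemma 3.3** (mean square size of caps). *Let $K\ge1$, and let $A\subset\mathbb R^m$ be finite, nonempty and $\frac1m$-separated in $\ell_\infty$. Put*
$$h(\theta)=\max_{a\in A}\langle\theta,a\rangle,\qquad \operatorname{cap}_A(\theta)=\#\{a\in A:\langle\theta,a\rangle\ge h(\theta)-K\}.$$
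*Then $\int_{\|\theta\|_\infty\le K}\operatorname{cap}_A(\theta)^2\,d\theta\le C(m,K)\,|A|$.*

*Proof.* Let $U$ be the union of the disjoint open cubes of side $1/m$ centered at the points of $A$. Fix $\theta$ with $\|\theta\|_\infty\le K$. The function $g(x)=h(\theta)+K/2-\langle\theta,x\rangle$ is nonnegative on $U$. It is at most $2K$ on the cubes of the counted points.

Choose a smooth $\chi_0\ge0$ supported in $[-1,2K+1]$ with $\chi_0\ge1$ on $[0,2K]$. Put $T=2K+2$ and
$$\chi(t)=\sum_{j=0}^m(-1)^j\binom mj\chi_0(t+jT).$$
Then $\chi=\chi_0$ on $[0,\infty)$, and $\widehat\chi(\tau)=(1-e^{2\pi iT\tau})^m\widehat{\chi_0}(\tau)$. So $\widehat\chi$ decays rapidly and is $O(|\tau|^m)$ at zero. Hence $I=\int|\widehat\chi(\tau)|\,|\tau|^{-m/2}\,d\tau$ is finite.

Fourier inversion gives
$$m^{-m}\operatorname{cap}_A(\theta)\le\int_U\chi(g(x))\,dx\le\int_{\mathbb R}|\widehat\chi(\tau)|\,|\widehat{\mathbf 1_U}(\tau\theta)|\,d\tau.$$
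By Plancherel's identity, the function $\theta\mapsto\widehat{\mathbf 1_U}(\tau\theta)$ has $L^2$ norm $|\tau|^{-m/2}(m^{-m}|A|)^{1/2}$. By Minkowski's integral inequality, the right side therefore has $L^2$ norm at most $I\,(m^{-m}|A|)^{1/2}$. ∎

**Lemma 3.4** (pairs with one local shape). *Let $K\ge1$ and $s_1,\dots,s_m\ge1$, and write $|w|_s=\max_i|w_i|/s_i$. Let $F:\mathbb R^m\to\mathbb R$ be convex and differentiable, and put*
$$\beta(z,w)=F(z+w)-F(z)-\langle\nabla F(z),w\rangle.$$
*Suppose that every vector $z$ in a set $Z$ satisfies*

1. *$0\le F(z)\le K$;*
2. *$\|\nabla F(z)\|_\infty\le K$ and $|\partial_1F(z)|\ge1/K$;*
3. *$1/K\le\beta(z,w)\le K$ whenever $|w|_s=1$.*

*Let $A,B$ be finite and $\frac1m$-separated in $\ell_\infty$, with $F(b-a)\ge0$ for all $(a,b)\in A\times B$. Then*
$$\#\{(a,b)\in A\times B:b-a\in Z\}\le C(m,K)\,s_2\cdots s_m\sqrt{|A||B|}.$$

*Proof.* Constants in this proof depend on $m$ and $K$. For $z\in Z$, the function $\beta(z,\cdot)$ is convex, nonnegative and zero at the origin. Condition 3 therefore gives
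$$\beta(z,w)\le K\ \text{ if }|w|_s\le1,\qquad \beta(z,w)\ge\frac{|w|_s-1}{K}\ \text{ for all }w.\tag{3.1}$$

Tile $\mathbb R^m$ by half-open boxes with sides $s_1,\dots,s_m$. Call a pair of boxes $(P,P')$ *active* if $P\times P'$ contains a counted pair. For each active pair of boxes, fix one counted pair $(a_0,b_0)$, and put $z=b_0-a_0$ and $\nu=\nabla F(z)$.

*Step 1: counted pairs lie in opposite caps.* For every $a\in A\cap P$, (3.1) gives
$$0\le F(b_0-a)\le2K+\langle\nu,a_0-a\rangle.$$
Thus $\langle\nu,a_0-a\rangle\ge-2K$. Likewise $\langle\nu,b-b_0\rangle\ge-2K$ for every $b\in B\cap P'$.

If $(a,b)\in P\times P'$ is counted, then convexity and $F(z)\ge0$ give
$$K\ge F(b-a)\ge\langle\nu,a_0-a\rangle+\langle\nu,b-b_0\rangle.$$
So both terms on the right are at most $3K$. Consequently $\langle\nu,a\rangle$ is within $5K$ of its maximum on $A\cap P$, and $\langle-\nu,b\rangle$ is within $5K$ of its maximum on $B\cap P'$.

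Consider the set of directions
$$\Theta_{PP'}=\Big\{\lambda\nu+\xi:\ 1\le\lambda\le2,\ \ \xi_1=0,\ \ |\xi_i|\le\frac1{4mKs_i}\text{ for }i\ge2\Big\}.$$
By condition 2, its volume is $\Omega(1/(s_2\cdots s_m))$, and it lies in the cube $\|\theta\|_\infty\le11K$. Each allowed $\xi$ satisfies $|\langle\xi,w\rangle|\le|w|_s/(4K)$.

Hence we may replace $\nu$ above by any $\theta\in\Theta_{PP'}$, if we also replace $5K$ by $11K$. Define caps as in Lemma 3.3 with parameter $11K$. The number of counted pairs in $P\times P'$ is then at most
$$O(s_2\cdots s_m)\int_{\Theta_{PP'}}\operatorname{cap}_{A\cap P}(\theta)\operatorname{cap}_{B\cap P'}(-\theta)\,d\theta.\tag{3.2}$$

*Step 2: bounded overlap.* Suppose that one direction $\theta=\lambda\nu+\xi=\tilde\lambda\tilde\nu+\tilde\xi$ belongs to the sets of two active pairs, with chosen differences $z$ and $\tilde z$. Put $w=\tilde z-z$. By condition 1 and convexity,
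$$\langle\nu,w\rangle\le K-\beta(z,w),\qquad\langle\tilde\nu,w\rangle\ge F(\tilde z)-F(z)\ge-K.$$
Together with (3.1), this gives
$$\frac{|w|_s}{2K}\ge\langle\xi-\tilde\xi,w\rangle=\tilde\lambda\langle\tilde\nu,w\rangle-\lambda\langle\nu,w\rangle\ge\beta(z,w)-4K\ge\frac{|w|_s-1}K-4K.$$
Hence $|w|_s\le8K^2+2$. For fixed $\theta$, every box therefore occurs in only $O(1)$ active pairs with $\theta\in\Theta_{PP'}$.

*Step 3: summation.* Sum (3.2) over all active pairs and apply the Cauchy–Schwarz inequality. By Step 2, the total is at most
$$O(s_2\cdots s_m)\Big(\sum_P\int\operatorname{cap}_{A\cap P}^2\Big)^{1/2}\Big(\sum_{P'}\int\operatorname{cap}_{B\cap P'}^2\Big)^{1/2}.$$
The sums run over boxes meeting $A$ and $B$ respectively, and the integrals are over $\|\theta\|_\infty\le11K$. By Lemma 3.3, the two sums are $O(|A|)$ and $O(|B|)$. ∎

**Theorem 3.5** (nearly closest pairs in $\ell_p^m$). *Fix $m\ge2$ and $1<p<\infty$. If $A,B\subset\ell_p^m$ are finite, nonempty and 1-separated, with $r=d(A,B)\ge1$, then*
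$$N(A,B)=O\big(r^{\gamma(m,p)}\sqrt{|A||B|}\big).$$
*In particular, $D_{\ell_p^m}(t)=O(t^{\gamma(m,p)})$.*

*Proof.* We write $\asymp$ for equality up to positive factors depending on $m$ and $p$. For real $x$ and $w\ne0$,
$$|x+w|^p-|x|^p-p|x|^{p-1}\operatorname{sgn}(x)\,w\asymp(|x|+|w|)^{p-2}w^2.\tag{3.3}$$
Indeed, by homogeneity we may assume $|x|+|w|=1$. The ratio of the two sides is then positive and continuous for $w\ne0$, and it tends to $p(p-1)/2$ as $w\to0$.

Put $L=r^{1-1/p}$ and $F(z)=(\|z\|_p^p-r^p)/L^p$. Then $F(b-a)\ge0$ on $A\times B$.

The difference $z$ of a nearly closest pair satisfies $r\le\|z\|_p\le r+8\le9r$. At the cost of a factor $m$, we count only pairs with $|z_1|=\|z\|_\infty$, so that $|z_1|\ge r/m$. We have $0\le F(z)\le8p\,9^{p-1}$ and $|\partial_iF(z)|=p(|z_i|/r)^{p-1}$. Hence conditions 1 and 2 of Lemma 3.4 hold with $K=O(1)$.

For such $z$, define
$$t_i=\max\{|z_i|,L\}\in[L,9r],\qquad\lambda_i=L^{p/2}\,t_i^{1-p/2}.$$
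Then $\lambda_i\le t_i$. Since $\lambda_i$ is monotone in $t_i$, it lies between $L$ and $9^{1-p/2}\sqrt r$. Let $s_i$ be the least of the numbers $1,2,4,\dots$ that is at least $\lambda_i$. Then
$$s_i\asymp\lambda_i,\qquad s_i=O(M),\quad\text{where } M=\max\{L,\sqrt r\}.$$
Also $|z_i|+s_i\asymp t_i$, because either $|z_i|=t_i$ or $\lambda_i=L=t_i$.

The function $\beta(z,w)$ is a sum of $m$ nonnegative convex functions, one of each coordinate $w_i$, all vanishing at zero. By (3.3), the value of the $i$-th function at $w_i=\pm s_i$ is
$$\asymp t_i^{p-2}\lambda_i^2/L^p=1.$$
So condition 3 also holds with $K=O(1)$.

Group the differences $z$ by the tuple $(s_1,\dots,s_m)$ and apply Lemma 3.4 to each group. Since $t_1\asymp r$, there are $O(1)$ possible values of $s_1$. Each other $s_i$ runs over powers of two up to $O(M)$. The sum of $s_2\cdots s_m$ over all groups is therefore $O(M^{m-1})=O(r^{\gamma(m,p)})$. ∎

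## 4. Time complexity proof for a paired-tree MST algorithm

This section proves the upper bounds in Theorems 1.4, 1.5(a) and 1.6(a). The algorithm combines the reduction of an MST to closest pairs of well-separated sets [1, 5] with pruning of pairs of tree nodes [11, 14]. Its work is controlled by the function $D_R$ of Definition 3.1.

Let $\kappa\ge2$ bound the size of every $\delta$-separated subset of $R$ lying within distance $36\delta$ of a point of $R$, for all $\delta>0$. By packing, we can take $\kappa=73^m$ in an $m$-dimensional normed space, and $\kappa=c^9$ if $c\ge2$ and $c_*(R)\le c$. The algorithm does not need to know $\kappa$.

Choose a root in $R$ and rescale distances so that the largest distance from the root is 1.

**Definition 4.1** (compressed cover tree [8, 9]). The root has level $+\infty$. Every other point $x$ has an integer level $l(x)<0$ and a parent of higher level within distance $2^{l(x)+1}$. For each $i$, the points of $C_i=\{x:l(x)\ge i\}$ are more than $2^i$ apart.

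Let $\pi_i(x)$ be the first point of $C_i$ on the path from $x$ to the root. The *cell* of $u\in C_i$ is $S_i(u)=\pi_i^{-1}(u)$. The *successors* of $u\in C_{i+1}$ are the points $x\in C_i$ with $\pi_{i+1}(x)=u$, including $u$ itself.

Successors lie within $2^{i+1}$ of $u$, so there are at most $\kappa$ of them. Summing edge lengths along a path gives $d(x,\pi_i(x))<2^{i+1}$. The lowest level $l_{\min}$ satisfies $C_{l_{\min}}=R$ and $2^{l_{\min}}<d_{\min}\le2^{l_{\min}+1}$.

**Lemma 4.2** (preprocessing). *A compressed cover tree and the lists*
$$E_i=\{(u,v)\in C_i\times C_i:d(u,v)\le36\cdot2^i\},\qquad l_{\min}-4\le i\le0,$$
*can be built in time $\kappa^{O(1)}n\log2\Delta$.*

*Proof.* We recall the insertion method of [4, 9], storing children by level. To insert $x$, compute $V_i=\{v\in C_i:d(x,v)\le2^{i+1}\}$ for $i=0,-1,\dots$ until this set is empty. Each $V_i$ has at most $\kappa$ points, and for $i<0$ they are all successors of points of $V_{i+1}$. There are $O(\log2\Delta)$ steps.

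Take the least $j\le0$ with $d(x,C_j)\le2^j$. Set $l(x)=j-1$, and choose a parent in $C_j$ within distance $2^j$. The minimality of $j$ preserves separation.

If $i<0$ and $(u,v)\in E_i$, then $d(\pi_{i+1}(u),\pi_{i+1}(v))\le40\cdot2^i$, so this pair lies in $E_{i+1}$. Hence each list, of size at most $\kappa n$, is found by testing the successors of pairs in the previous list. ∎

**Algorithm 4.3** (MST by a paired descent).

1. Build the structures of Lemma 4.2. Let $G$ be the graph on $R$ without edges.
2. For each stage $i=l_{\min}-4,\ l_{\min}-3,\dots$, perform steps 3 and 4.
3. For each $(u,v)\in E_i$ with $d(u,v)\ge12\cdot2^i$:
   - Set $L_i=\{(u,v)\}$.
   - For $k=i-1$ down to $l_{\min}$, form all pairs of successors of the pairs in $L_{k+1}$. Let $\mu_k$ be their least distance. Keep in $L_k$ those at distance at most $\mu_k+2^{k+2}$. This loop is empty if $i\le l_{\min}$.
   - Add a shortest pair of the last list to $G$.
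4. If the edges of $G$ shorter than $2^{i+5}$ connect $R$, return an MST of $G$.

Interleave these steps with Prim's $O(n^2)$ algorithm, and stop when either finishes.

**Lemma 4.4** (one descent). *Step 3 adds a closest pair between $S_i(u)$ and $S_i(v)$. For $l_{\min}\le k<i$,*
$$|L_k|\le D_R(36\cdot2^{i-k})\,\big(|S_i(u)|+|S_i(v)|\big).$$

*Proof.* For $i\le l_{\min}$ both cells are single points. Otherwise let $(a,b)$ be a closest pair, at distance $r$. All pairs formed at level $k$ lie in $A\times B$, where $A=S_i(u)\cap C_k$ and $B=S_i(v)\cap C_k$. So $\mu_k\ge r$.

By downward induction, the pair $(\pi_k(a),\pi_k(b))$ is formed and kept, since its distance is less than $r+2^{k+2}$. At the last level this pair is $(a,b)$.

It follows also that $\mu_k\le r+2^{k+2}$. So every kept pair has distance at most $r+8\cdot2^k\le d(A,B)+8\cdot2^k$. The sets $A,B$ are $2^k$-separated, and $8\cdot2^i\le d(A,B)\le36\cdot2^i$. Definition 3.1 now gives the bound. ∎

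**Lemma 4.5** (correctness). *Steps 1–4 return an MST of $R$. Every executed stage $i$ satisfies $2^{i+4}\le d_{\max}$.*

*Proof.* We claim that after stage $i$, any distinct $x,y$ with $d(x,y)<2^{i+5}$ are joined in $G$ by a path whose edges have length at most $d(x,y)$.

Use induction on $d(x,y)$. Choose $j$ with $2^{j+4}\le d(x,y)<2^{j+5}$, so that $l_{\min}-4\le j\le i$. The distance between $\pi_j(x)$ and $\pi_j(y)$ lies between $12\cdot2^j$ and $36\cdot2^j$. Hence stage $j$ added a closest pair $(a,b)$ of their cells, with $d(a,b)\le d(x,y)$. Both $d(x,a)$ and $d(b,y)$ are less than $2^{j+2}$, so the induction hypothesis completes the path.

By the claim, the test in step 4 succeeds exactly when $d_{\max}<2^{i+5}$. At that moment, for every $t\le d_{\max}$, the edges of length at most $t$ form the same components in $G$ as in the complete graph. Kruskal's rule shows that an MST of $G$ is an MST of $R$.

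The first stage satisfies $2^{i+4}<d_{\min}$. A later stage is executed only if the previous test failed, which means $2^{i+4}\le d_{\max}$. Since $d_{\max}\le1$, all required lists $E_i$ are available. ∎

**Theorem 4.6** (running time). *Let $|R|=n$, $\rho(R)\le\rho$ and $J=\lfloor\log_2(\rho/8)\rfloor$. Algorithm 4.3 takes time $O(n^2)$, and also time*
$$\kappa^{O(1)}\,n\Big(\log(n\rho)+\sum_{j=1}^J(J-j+1)\,D_R(36\cdot2^j)\Big).\tag{4.1}$$

*Proof.* The first bound comes from Prim's algorithm. By Lemma 4.5 and $2^{l_{\min}}\ge d_{\min}/2$, every executed stage has $i\le l_{\min}+J$. So there are $O(\log2\rho)$ stages, each adding at most $\kappa n$ edges.

An edge added at stage $i$ enters the connectivity test at stage $i$ or $i+1$. By keeping a spanning forest, we perform each test in time $O(\kappa n)$. The final MST takes time $O(\kappa n\log2\rho+n\log n)$ by [10]. Since $\Delta\le n\rho$, these costs and the preprocessing fit into the first term of (4.1).

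Forming $L_k$ takes time $O(\kappa^2|L_{k+1}|)$. In one stage, each cell takes part in at most $2\kappa$ descents. By Lemma 4.4, the lists $L_k$ of stage $i$ therefore have total size at most $2\kappa n\,D_R(36\cdot2^{i-k})$. Each difference $j=i-k\ge1$ occurs for at most $J-j+1$ choices of $(i,k)$. ∎

**Proof of the upper bounds in Theorems 1.4, 1.5(a) and 1.6(a).** Suppose that $D_R(t)\le Mt^\gamma$ with $M\ge1$ and $\gamma\ge\frac12$. Since $36\cdot2^J\le5\rho$, the sum in (4.1) is at most
$$M(5\rho)^\gamma\sum_{q\ge0}(q+1)2^{-q/2}=O\big(M(5\rho)^\gamma\big).$$
This quantity also absorbs $\log\rho$.

For $R\subset X$ we have $D_R\le D_X$. Use Theorem 3.5 for $\ell_p^m$ with $1<p<\infty$, and Lemma 3.2 in all other cases. In Theorem 1.6(a), the extra factor is $5^{\log_2c}\le c^3$. ∎

## 5. Near-optimality in every strictly convex space

This section proves Theorem 1.5(b) without computing $D_X$. Any configuration with many nearly closest pairs will be converted into a set with many critical pairs.

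**Lemma 5.1** (from nearly closest to critical pairs). *Let $X$ be a strictly convex normed space of dimension $m\ge2$. There is a constant $C$ such that $Q_X(n,\rho)=\Omega(n\,D_X(5\rho))$ for all $\rho\ge1$ and $n\ge C\rho^m$.*

*Proof.* For nonzero vectors write $\hat y=y/\|y\|$. We use the elementary bound $\|\hat y-\hat z\|\le2\|y-z\|/\|z\|$.

By strict convexity and compactness, there is $\sigma>0$ such that any two unit vectors at distance at least $\frac12$ have a sum of norm at most $2-\sigma$. Consequently,
$$\|\hat y-\hat z\|\ge\tfrac12\quad\Longrightarrow\quad\|y+z\|\le\|y\|+\|z\|-\sigma\min\{\|y\|,\|z\|\}.\tag{5.1}$$

Put $\Lambda=\max\{500,9/\sigma\}$ and $D=D_X(5\rho)$. Choose 1-separated sets $A,B$ with $r=d(A,B)\in[1,5\rho]$ and $N(A,B)\ge\frac12D(|A|+|B|)$. If $r<\Lambda$, then $D=O(1)$ by Lemma 3.2, and the lower bound in Theorem 1.5(a) suffices. Assume $r\ge\Lambda$, and call the nearly closest pairs *marked*.

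*Step 1: thinning.* Tile $X$ by congruent cubes of diameter $r/100$. By greedy coloring, split the part of $A$ in each cube into $O(1)$ pieces that are $\Lambda$-separated. Do the same for $B$.

Marked pairs join each piece to only $O(1)$ other pieces. By averaging, some pieces $A'\subseteq A$ and $B'\subseteq B$ span $\Omega(D)(|A'|+|B'|)$ marked pairs. Delete the points that lie in none of these pairs.

By packing, $|A'|+|B'|\le C\rho^m$. The set $A'\cup B'$ has diameter at most $2r$. Any $z,z'\in B'-A'$ satisfy
$$\|\hat z-\hat z'\|\le1/25.\tag{5.2}$$

*Step 2: copying.* Fix $z_0\in B'-A'$. Choose a unit vector $w$ in the kernel of a norming functional of $z_0$, so that $\|\hat z_0\pm w\|\ge1$. Let $R$ be the union of the translates
$$(A'\cup B')+100rjw,\qquad 1\le j\le\lfloor n/(|A'|+|B'|)\rfloor.$$
All distances in $R$ are at least $\Lambda$, and edges of length at most $100r$ connect $R$. Hence $\rho(R)\le100r/\Lambda\le\rho$. The copies contain $\Omega(nD)$ marked pairs.

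*Step 3: marked pairs are critical.* Fix a marked pair $(a,b)$ in one copy, whose parts we again call $A'$ and $B'$. Take $U=A'$ and $s=r-1$, so that $d(U,R\setminus U)\ge r>s$. We prove $d(x,b)\le d(x,a)+s$ for all $x\ne a,b$. The other half of (2.1) follows by exchanging the roles of $A'$ and $B'$.

For $x\in B'$ the inequality holds because $d(x,b)\le r/100$. For any other $x$, put $y=a-x$ and $z=b-a$. It suffices to prove $\|\hat y-\hat z\|\ge\frac12$, since (5.1) then gives
$$d(x,b)=\|y+z\|\le\|y\|+r+8-\sigma\Lambda\le d(x,a)+s.$$

If $x$ lies in another copy, then $\hat y$ is within $1/25$ of $w$ or $-w$. By (5.2), $\|\hat y-\hat z\|\ge1-2/25$.

If $x\in A'$, take a marked pair $(x,b')$ and put $z'=b'-x$. Since $z'-y=b'-a$ and $\|y\|\le\|z'\|$,
$$r\le\|z'-y\|\le\|z'\|-\|y\|+\|y\|\,\|\hat z'-\hat y\|.$$
As $\|z'\|\le r+8$, we get $\|\hat z'-\hat y\|\ge1-8/\Lambda$. By (5.2), again $\|\hat y-\hat z\|\ge\frac12$.

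Lemma 2.2 now gives the required bound. ∎

**Proof of Theorem 1.5(b).** The function $D_X$ is nondecreasing and at least $\frac12$. So (4.1) is $O(n\log n+n\,D_X(5\rho)\log^2 2\rho)$. Apply Lemma 5.1. ∎

## 6. Discussion: contributions and open problems

The edge ratio introduced in [8] reflects a real cost for metric algorithms. Theorem 1.6 shows that its exponent cannot be improved in terms of the expansion constant alone. In normed spaces, however, substituting $c_*(R)\le2^m$ always loses at least a factor $\rho$. Among all norms of dimension $m\ge2$, the Euclidean norm has the smallest exponent, $(m-1)/2$, while $\ell_1$ and $\ell_\infty$ have the largest, $m-1$. Every intermediate exponent occurs for some $\ell_p$.

The two grids also separate two kinds of approximation. For $\rho\ge2$, the modification in Lemma 2.2 changes the longest MST edge from $\rho$ to $\rho-\frac12$. Take $\rho=1/(2\varepsilon)$ with $\varepsilon\le\frac14$. An oracle algorithm that outputs a number in $[d_{\max},(1+\varepsilon)d_{\max}]$ on every finite metric space then needs $\Omega(n\min\{n,\varepsilon^{-\gamma(m,p)}\})$ evaluations on subsets of $\ell_p^m$. So the exponent for approximating the last merge scale grows with the dimension, whereas the exponent for approximating the total length does not [12].

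Two questions remain open here. First, our bounds in $\ell_p^m$ differ by the term $n\log n$ when $\rho^\gamma<\log n$. Second, Theorem 1.5(b) identifies a nearly optimal algorithm for each strictly convex norm but gives no explicit formula for its cost. In $\ell_p^m$, the lower bounds come from flat caps of width about 1 in a ball of radius $\rho$. We do not know whether the largest volume of such a cap determines $D_X(\rho)$ for every norm.
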